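# On the Need for Inexact Entropies in Learning Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimators of graph structure rank graphs by an approximation to the entropy. We ask which approximations recover the graph under the weakest conditions, and how accurate they can be. We first approximate the entropy by counting the data sets that share the observed sufficient statistics. This estimator has no tuning parameter, and it recovers every strictly positive pairwise Markov random field of bounded degree and alphabet size from $O(h^{-1}\log(np))$ samples, where $h$ measures the conditional dependence across the weakest edge. We do not claim that it is computationally efficient.

We then consider zero-field Ising models with degree at most $d$ and couplings of magnitude in $[\alpha,\beta]$, where $(d-1)\tanh\beta>1$ and $\alpha$ is a small constant. For $C\log p\le n\le cp$, the smallest error per variable of an entropy approximation that recovers all these graphs is $\Theta(1/n)$. Every approximation with error below $c/n$ makes $\Omega(p/n)$ mistakes, under any isomorphism-invariant graph penalty, on a model that the closed-form tree-reweighted estimator recovers exactly.

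## 1. Introduction

A natural way to learn a Markov random field on $p$ variables from $n$ samples is to maximize a penalized likelihood. Because the partition function is intractable, Yang & Ravikumar (2011) replace it, or dually the entropy, by a variational approximation. They prove graph recovery, or *sparsistency*, under an incoherence condition and a bound on the approximation error. They also propose a program: find the approximations that need the weakest conditions on the model. In their analysis approximation error is purely a cost, which suggests that exact inference is the ideal to approach.

For bounded degree and nondegenerate, bounded interactions, nodewise procedures are now known to need only $O(\log p)$ samples (Bresler et al., 2008; Vuffray et al., 2016; Klivans & Meka, 2017; Wu et al., 2019). The high-dimensional theory of information criteria for Ising models is also nodewise (Barber & Drton, 2015). These procedures use higher-order statistics and do not approximate the entropy. The joint likelihood attains the logarithmic rate when the edge weights are known (Santhanam & Wainwright, 2012).

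Known limitations concern particular estimators (Bento & Montanari, 2009; Heinemann & Globerson, 2011) or the cost of computing with sufficient statistics (Bresler et al., 2014; Montanari, 2015; see also Jayakumar et al., 2026). Wainwright (2006) showed that fitting the wrong model can help when prediction must also be approximate.

We study the statistical side of the program, with no limit on computation. Our first result is an entropy approximation that is sparsistent for all positive bounded-degree pairwise models. It needs no incoherence, no correlation decay and no bound on the potentials. Our second result is that, for worst-case zero-field Ising models beyond the tree uniqueness threshold, it is essential to be inexact. An error of order $1/n$ per variable is both attainable and necessary when $\log p\ll n\ll p$. Below the threshold this law fails, because the exact entropy already succeeds for some $n=p^{1-\Omega(1)}$.

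Several ingredients are classical. Counting the data sets with given statistics is enumerative coding (Cover, 1973), and related description lengths are used for block models (Peixoto, 2017). The sets being counted are the fibers of exact conditional tests (Diaconis & Sturmfels, 1998). The failure of accurate approximations is an incidental-parameter effect (Neyman & Scott, 1948), for which conditioning is a traditional remedy (Andersen, 1970). Our contributions are the uniform high-dimensional guarantee and the matching lower bound over all approximations.

## 2. Review, Setup and Notation

### 2.1. Markov Random Fields

Let $V=\{1,\dots,p\}$, and let each variable take $m$ values. We consider distributions

$$\mathbb P(x)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E^*}\theta_{st}(x_s,x_t)\Big\}\tag{1}$$

with finite potentials, where $E^*$ has maximum degree at most $d$. Write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The strength of the weakest edge is

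$$h=\min_{(s,t)\in E^*}\ \inf\big\{d_H^2(\mathbb P,Q):\ X_s\perp X_t\mid X_{V\setminus\{s,t\}}\text{ under }Q\big\},$$

with $h=2$ if $E^*$ is empty.

The *zero-field Ising model* is $\mathbb P_\theta(x)=\exp(\langle\theta,\phi(x)\rangle-A(\theta))$ on $\{-1,1\}^p$, where $\phi_{st}(x)=x_sx_t$. Its moments are $\mu(\theta)=\nabla A(\theta)$. For $0<\alpha\le\min(1,\beta)$, let $\Theta_p(d,\alpha,\beta)$ contain the vectors whose support has maximum degree at most $d$ and whose nonzero entries have magnitude in $[\alpha,\beta]$. Unlabelled norms are Euclidean.

### 2.2. Variational Approximations

Let $\hat\phi$ be the average of $\phi$ over the $n$ samples. For Ising models define

$$F_\lambda(\theta)=A(\theta)-\langle\theta,\hat\phi\rangle+\lambda\|\theta\|_1,\qquad H_\lambda(E)=\inf_{\operatorname{supp}\theta\subseteq E}F_\lambda(\theta).$$

By convex duality, $H(E):=H_0(E)$ is the largest entropy of a distribution whose moments on $E$ equal $\hat\phi_E$. We call it the *exact entropy*. The estimators of Yang & Ravikumar (2011) replace $A$ by a surrogate $B$:

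$$\hat\theta\in\arg\min_\theta\ B(\theta)-\langle\theta,\hat\phi\rangle+\lambda\|\theta\|_1.\tag{2}$$

For binary variables, they show that the tree-reweighted surrogate gives a closed-form graph estimate. It keeps the pairs whose empirical covariance exceeds a threshold in absolute value.

## 3. Graphical Model Selection

We study estimators of the form

$$\hat E\in\arg\min_E\ S(E)+\pi(E).\tag{3}$$

The *penalty* $\pi$ is any function with values in $\mathbb R\cup\{\infty\}$ that is invariant under graph isomorphism. The graphs with finite penalty are the *candidates*, and we assume there is at least one.

The *score* $S$ is any function of the graph and the data. It has *error* $\varepsilon$ if $|S(E)-H_\lambda(E)|\le\varepsilon p$ for all candidates and all data. It is an *entropy approximation* if $\lambda=0$ and $S(E)$ depends on the data only through the sufficient statistics of $E$. As with the Bethe entropy, concavity is not required.

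The support of a solution of (2) solves (3) with $\pi=0$, when $S(E)$ is the infimum of (2) over vectors supported in $E$. Exhaustive search with BIC is another special case.

## 4. Entropy Approximation by Counting

For a data set $D$, let $T_E(D)$ list the counts of the values of each variable and of each pair in $E$. For zero-field Ising models we use $T_E=n\hat\phi_E$ instead. Define

$$\mathcal F_E=\{D':T_E(D')=T_E(D)\},\qquad N(E)=|\mathcal F_E|.$$

The *counting estimator* minimizes, over all graphs,

$$\frac1n\log N(E)+\omega|E|.\tag{4}$$

For Ising models we also use a version that is clipped to stay near the exact entropy:

$$S(E)=\operatorname{median}\Big\{H(E)-\frac{C_1p}{n},\ S_0(E),\ H(E)+\frac{C_1p}{n}\Big\},\qquad S_0(E)=\frac{\log N(E)}n+\frac{|E|\log n}{2n}.\tag{5}$$

By definition, (5) is an entropy approximation with error $C_1/n$.

## 5. Sparsistency

Put $\ell=m^2\log(n+1)+4\log p$.

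**Theorem 1.** *There is $c=c(d,m)>0$ such that the following holds for every model (1) of degree at most $d$. If $2\ell/n\le\omega\le ch$, then $E^*$ is the unique minimizer of (4) with probability at least $1-3p^{-2}$. The same holds for zero-field Ising models with $T_E=n\hat\phi_E$.*

The choice $\omega=2\ell/n$ uses no knowledge of the model, and it succeeds once $n\ge C(d,m)\log(np)/h$. For comparison, the total variation distance between $\mathbb P^n$ and $Q^n$ is at most $\sqrt n\,d_H(\mathbb P,Q)$. Testing the weakest edge against all conditionally independent alternatives, pairwise or not, therefore needs $\Omega(1/h)$ samples.

**Theorem 2.** *Fix $d,\alpha,\beta$ and $\delta>0$. There are $C_1,C,\omega>0$ with the following property. Let $\pi(E)=\omega|E|$ on graphs of degree at most $d$, and $\pi=\infty$ otherwise. If $n\ge C\log p$, then for every $\theta^*\in\Theta_p(d,\alpha,\beta)$, the estimator (3) with score (5) returns $E^*$ with probability at least $1-\delta-4p^{-2}$.*

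The next theorem shows that the order of the error in Theorem 2 cannot be improved.

**Theorem 3.** *Let $d\ge3$ and $(d-1)\tanh\beta>1$. There are $\alpha,c,C>0$, depending only on $d$ and $\beta$, such that whenever $\eta:=\lambda^2+1/n$ lies in $[C/p,c]$, some $\theta^*\in\Theta_p(d,\alpha,\beta)$ has the following properties.*

*(a) With probability at least $1-e^{-c\eta p}$, every $E$ with $|E\triangle E^*|<c\eta p$ has an isomorphic copy $E'$ with the following property. For each $\theta$ supported in $E$, some $\theta'$ supported in $E'$ satisfies*

$$F_\lambda(\theta')\le F_\lambda(\theta)-3c\eta p,\qquad\|\theta'\|_\infty\le\max(\beta,\|\theta\|_\infty).$$

*(b) On that event, every estimator (3) whose score has error at most $c\eta$ has $|\hat E\triangle E^*|\ge c\eta p$.*

*(c) If $n\ge C\log p$, the closed-form tree-reweighted estimator, with a threshold depending only on $d$ and $\beta$, returns $E^*$ with probability at least $1-p^{-2}$.*

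Part (a) applies directly to (2). Suppose that $|B-A|\le c\eta p$ on the vectors with degree at most $d$ and entries bounded by $2\beta$. Then, on the event in (a), no solution of (2) with entries bounded by $2\beta$ has support $E^*$.

The hard model depends on $n$ and $\lambda$, and the theorem does not cover thresholding the solution of (2) afterwards. Its restrictions on sample size and temperature are needed, as the next result shows.

**Proposition 1.** *Use the exact entropy and the penalty of Theorem 2. For large $p$, the estimator (3) succeeds with probability at least $0.9$ on all of $\Theta_p(d,\alpha,\beta)$ in either of these cases:*

*(a) $n\ge Cp$, where $C=C(d,\alpha,\beta)$;*

*(b) $(d-1)\tanh\beta<1$ and $n\ge p^{1-\delta_0}$, where $\delta_0=\delta_0(d,\beta)>0$.*

Let $\varepsilon^*(n,p)$ be the infimum of the errors of those entropy approximations that, with some penalty, succeed with probability at least $0.9$ on all of $\Theta_p(d,\alpha,\beta)$. Theorems 2 and 3 and Proposition 1(a) give the following law.

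**Corollary 1.** *Let $(d-1)\tanh\beta>1$, let $\alpha$ be a small enough constant, and let $p$ be large. Then*

$$\varepsilon^*(n,p)=\Theta(1/n)\ \text{ for }C\log p\le n\le cp,\qquad\varepsilon^*(n,p)=0\ \text{ for }n\ge Cp.$$

## 6. Explicit Construction

We now describe the model in Theorem 3. The *weight* of an edge is the hyperbolic tangent of its coupling. We identify each vertex with its spin. The first ingredient is a ferromagnet with weak long-range order.

**Lemma 1.** *There are $\tau\in(\frac1{d-1},\min\{0.51,\tanh\beta\})$ and $c>0$ such that, for all large even $\nu$, there is a graph $\Gamma$ with at most $2\nu$ vertices, maximum degree at most $d$, and at most $\nu$ marked vertices $y_0,y_1,\dots$ of degree two. With all weights equal to $\tau$, its correlations satisfy*

$$C_{xy}\le\tau^{\operatorname{dist}(x,y)}+0.04\tau^2,\qquad\sum_{i\ge1}C_{y_0y_i}^4\ge c\nu.$$

A *diamond* consists of two parallel paths of length two, with weights $(\tau,0.81\tau)$ and $(0.9\tau,-0.9\tau)$. The two paths cancel, so the ends of a diamond are uncorrelated. A *sensor* joins $y$ to $y'$ by five links in series:

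$$\text{edge of weight }\tau,\quad\text{diamond},\quad\text{edge of weight }-\tau,\quad\text{diamond},\quad\text{edge of weight }\tau.$$

Let $\vartheta^*$ be its vector of couplings and $\sigma$ the vector of their signs. For general couplings $\vartheta$, summing out the interior gives a factor $\exp\{A_0(\vartheta)+J(\vartheta)yy'\}$. Inside any model with $\mathbb E\,yy'=\rho$, the edge moments of the sensor are therefore $\nabla A_0(\vartheta)+\rho\nabla J(\vartheta)$. Put $\Sigma_\rho=\nabla^2A_0(\vartheta^*)+\rho\nabla^2J(\vartheta^*)$.

**Lemma 2.** *We have $J(\vartheta^*)=0$ and $\nabla J(\vartheta^*)=0$. There are quadratic forms $q_\rho$, smooth in $\rho\in[-1,1]$, with the following properties.*

*(a) If $\vartheta$ is close enough to $\vartheta^*$ and the edge moments are $\nabla A_0(\vartheta^*)+w$, then $J(\vartheta)=q_\rho(w)+O(\|w\|^3)$.*

*(b) Let $w$ have mean $-\lambda\sigma$ and covariance $\Sigma_\rho/n$, where $0\le\rho\le1$. Then $\zeta(\rho):=-\mathbb E\,q_\rho(w)$ satisfies $c\rho\eta\le\zeta(\rho)\le C\eta$.*

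A *unit* consists of:

- two copies of $\Gamma$, with marked vertices $y_i$ and $y_i'$;
- a four-cycle $z,o,z',o'$ with weights $3\tau/4$;
- edges $y_0z$ and $z'y_0'$ of weight $\tau$;
- a sensor between $y_i$ and $y_i'$ for each $1\le i\le k$.

Call its edge set $E_0$ and its parameter $\theta^0$. Let $\theta^a$ add a small coupling $a$ on the diagonal $e=(o,o')$. All degrees are at most $d$.

A true sensor transmits nothing, but a fitted sensor transmits a negative coupling of order $\eta$ on average. Long-range order makes these errors add up. With $k$ of order $1/\eta$, they imitate the edge $e$. The likelihood then wants this edge where it is absent, and has no use for it where it is present.

**Summary.** Counting gives an entropy approximation that recovers bounded-degree graphs under a conditional dependence assumption alone. For the Ising classes of Corollary 1, its clipped version is as accurate as sparsistency allows, up to a constant factor. We leave open whether a concave entropy approximation, or some surrogate in (2), can recover all these graphs from $O(\log p)$ samples.

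## 7. Proofs of Lemmas

We use two standard facts about zero-field models. First, parts of a graph that meet only at a cut vertex have independent edge variables $x_sx_t$. Second, in a ferromagnet the correlations increase with the couplings and satisfy $C_{xz}\ge C_{xy}C_{yz}\ge0$ (Griffiths' inequalities).

**Proof of Lemma 1.** *Upper bound.* Let $m_r$ be the root magnetization of the $d$-regular tree of depth $r$ with plus boundary. At $\tau=1/(d-1)$, the recursion $b\mapsto(d-1)\operatorname{artanh}(\tau\tanh b)$ strictly decreases every $b>0$, so $m_r\to0$. By continuity we can fix $r$, and $\tau$ slightly above $1/(d-1)$, with $m_r\le0.04\tau^2$.

Take any graph of degree at most $d$ and girth greater than $2r+1$. In the random-cluster representation (Grimmett, 2006), $C_{xy}$ is the probability that $x$ is connected to $y$. By comparison with wired boundary conditions, $x$ is connected to distance $r$ with probability at most $m_r$.

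Now condition on the set of vertices connected to $\{v:\operatorname{dist}(x,v)\ge r\}$. The remaining vertices carry a free random-cluster measure on a forest, in which $x$ and $y$ are connected with probability at most $\tau^{\operatorname{dist}(x,y)}$. Adding the two bounds proves the first inequality.

*Long-range order.* Let $\beta_0=\operatorname{artanh}\tau$ and $Z_0=2^\nu(\cosh\beta_0)^{d\nu/2}$. The log-partition function of a ferromagnet is at least its Bethe functional at any pseudomarginals (Ruozzi, 2012, Corollary 4.2).

On a $d$-regular graph with $\nu$ vertices, use the edge marginals $(1+b(x+y)+\tau xy)/4$. The functional equals

$$\log Z_0+\frac{\nu b^2}{2}\Big(d-1-\frac d{1+\tau}\Big)+O(\nu b^4).$$

The bracket is positive because $(d-1)\tau>1$. Thus $Z\ge Z_0e^{c_0\nu}$ for some $c_0>0$.

Draw the graph from the configuration model, and fix spins with sum zero. The signs on the paired half-edges are independent uniform signs conditioned to be balanced, an event of probability at least $1/(d\nu+1)$. The expected weight of this configuration is therefore at most $(d\nu+1)(\cosh\beta_0)^{d\nu/2}$.

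A configuration with $|\sum x_s|\le\delta\nu$ can be balanced by at most $\delta\nu/2$ flips. Hence all such configurations together have expected weight at most $(d\nu+1)e^{\beta_0d\delta\nu}Z_0$.

The random graph is simple, connected and of girth greater than $2r+1$ with probability bounded below (Wormald, 1999). For small $\delta$, Markov's inequality gives such a graph with $\mathbb P(|\sum x_s|\le\delta\nu)\le e^{-c_0\nu/2}$.

Choose a maximal set of vertices at mutual distance greater than $2R$. It has at most $\nu/R$ members. Subdivide one edge at each member, and mark the new vertices. Probabilities of events on the old spins change by a factor of at most $e^{2\beta_0\nu/R}$. So, for a large constant $R$, we still have $\sum_{x,y}C_{xy}\ge\delta^2\nu^2/2$ over the old vertices.

Every old vertex is within distance $4R+1$ of a marked vertex, and each marked vertex is that close to boundedly many vertices. By Griffiths' inequalities, the correlations between marked vertices sum to $\Omega(\nu^2)$. Take $y_0$ with the largest row sum and apply Hölder's inequality. ∎

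**Proof of Lemma 2.** In an isolated diamond, let $T$ be the correlation of the ends and $\Sigma$ the covariance of the edge variables. Evaluate $g=\nabla T\ne0$ and $\Sigma$ at the true couplings, where $T=0$. With $\sigma$ restricted to the diamond, put

$$v=g^\top\Sigma^{-1}g,\qquad u=g^\top\Sigma^{-1}\sigma.$$

The vector $g$ is the covariance of the edge variables with a $\pm1$ variable, so $0<v\le1$.

We claim that $u\ne0$. Move the couplings with velocity $\Sigma^{-1}\sigma$. The edge moments then move with velocity $\sigma$, and $T$ moves with velocity $u$. Conditioning on the product of the ends shows that the moments $r_1,r_2$ of the positive path satisfy

$$r_1\pm r_2=(1\pm T)\tanh(\vartheta_1\pm\vartheta_2).$$

If $u=0$, the effective coupling $\frac12\log[\cosh(\vartheta_1+\vartheta_2)/\cosh(\vartheta_1-\vartheta_2)]$ of this path has velocity $\frac12\sinh2(\vartheta_1+\vartheta_2)$. The same formula holds, in absolute values, for the other path.

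Since $T$ is stationary, the two velocities must agree. But the two sums of absolute couplings have hyperbolic tangents $1.81\tau/(1+0.81\tau^2)$ and $1.8\tau/(1+0.81\tau^2)$. This contradiction proves the claim.

Now $\tanh J$ is the product of the end-to-end correlations of the five links. Two factors vanish at $\vartheta^*$, so $J$ and $\nabla J$ vanish there, and

$$\nabla^2J(\vartheta^*)=-\tau^3(g_1g_2^\top+g_2g_1^\top),$$

where $g_j$ is $g$ placed on diamond $j$. The matrix $\Sigma_0$ is the covariance in the isolated sensor, and it is block diagonal over the links.

Put $\gamma=\rho\tau^3v$, so that $|\gamma|<1$. After whitening by $\Sigma_0$, the matrix $\Sigma_\rho$ equals $\left(\begin{smallmatrix}1&-\gamma\\-\gamma&1\end{smallmatrix}\right)$ on the plane of $g_1,g_2$ and the identity elsewhere. It is thus uniformly invertible, and

$$g_1^\top\Sigma_\rho^{-1}g_2=\frac{\gamma v}{1-\gamma^2},\qquad g_j^\top\Sigma_\rho^{-1}\sigma=\frac u{1-\gamma}.$$

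Taylor expansion gives $\vartheta-\vartheta^*=\Sigma_\rho^{-1}w+O(\|w\|^2)$. This proves (a) with

$$q_\rho(w)=-\tau^3(g_1^\top\Sigma_\rho^{-1}w)(g_2^\top\Sigma_\rho^{-1}w).$$

Part (b) follows from

$$\zeta(\rho)=\frac{\rho\tau^6v^2}{n(1-\gamma^2)}+\frac{\lambda^2\tau^3u^2}{(1-\gamma)^2}.\qquad∎$$

**Lemma 3.** *There are $\kappa,C>0$, depending only on $d$ and $\beta$, such that the following hold. Let $\theta$ be supported in a graph $E$ of degree at most $2d$, with $\|\theta\|_\infty\le\beta+1$.*

*(a) For $\Delta$ supported in $E$,*
$$A(\theta+\Delta)-A(\theta)-\langle\mu(\theta),\Delta\rangle\ge\kappa\sum_f\min(\Delta_f^2,|\Delta_f|).$$

*(b) If $\|w\|<\kappa$, some $\tilde\theta$ supported in $E$ has $\mu_E(\tilde\theta)=\mu_E(\theta)+w$, with $\|\tilde\theta-\theta\|\le\|w\|/\kappa$ and $\mathrm{KL}(\mathbb P_{\tilde\theta}\|\mathbb P_\theta)\le\|w\|^2/\kappa$.*

*(c) Under $\mathbb P_\theta^n$, each value of $n\hat\phi_E$ has probability at most $(C/\sqrt n)^{|E|}$.*

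*Proof.* Greedy coloring splits $E$ into at most $8d^2$ induced matchings. Fix one of them, $M$, and condition on the spins that it does not cover. The pairs in $M$ become independent, and each of their four states has probability at least some $q=q(d,\beta)>0$. Also $\langle\Delta,\phi\rangle$ becomes a constant plus $\sum_{f\in M}Y_f$, where $Y_f=\Delta_fx_sx_t+b_fx_s+b_f'x_t$ for $f=(s,t)$.

(a) The left side is the logarithm of the centered moment generating function of $\langle\Delta,\phi\rangle$. By Jensen's inequality, it is at least the average of $\sum_{f\in M}\log\mathbb Ee^{Y_f-\mathbb EY_f}$, with these expectations conditional.

The range of $Y_f$ is at least $2|\Delta_f|$. Hence $Y_f-\mathbb EY_f\ge x:=2q|\Delta_f|$ with probability at least $q$. Each summand is therefore at least

$$\log(1+q(e^x-1-x))\ge c\min(\Delta_f^2,|\Delta_f|).$$

Choose the matching that makes the sum largest.

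(b) The sum in (a) is at least $\min(\|\Delta\|^2,\|\Delta\|)$. So $A(\theta+\Delta)-\langle\mu_E(\theta)+w,\Delta\rangle$ has a minimizer, and it satisfies $\|\Delta\|\le\|w\|/\kappa$. The symmetrized divergence equals $\langle\Delta,w\rangle$.

(c) Let $[\Delta_f]$ be the distance from $\Delta_f$ to $\frac\pi2\mathbb Z$. The alternating sum of the four values of $Y_f$ is $4\Delta_f$, so two of these values are at distance at least $2[\Delta_f]$ modulo $2\pi$. Thus $|\mathbb Ee^{iY_f}|\le e^{-c[\Delta_f]^2}$.

Choosing the best matching gives $|\mathbb Ee^{i\langle\Delta,\phi\rangle}|\le\exp(-c'\sum_f[\Delta_f]^2)$. Raise this bound to the power $n$ and apply Fourier inversion on $[-\pi,\pi]^E$. ∎

## 8. Proof of Sparsistency

### 8.1. Proof of Theorem 1

Let $L=m^{10d}$. The hypothesis gives $nh\ge2\ell/c$, and we take $c$ small. Call a data set *good* if, on every set of at most $10d$ variables, its empirical law is within $h/4$ of the true marginal in $d_H^2$. Let $\mathcal G$ be the set of good data sets. Since $d_H^2\le\mathrm{KL}$, the method of types (Csiszár, 1998) gives

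$$\mathbb P(D\notin\mathcal G)\le(p+1)^{10d}(n+1)^Le^{-nh/4}\le p^{-2}.$$

*Step 1: false edges do not shrink the fiber much.* Let $U\supseteq E^*$ have $j$ additional edges. By sufficiency, given $T_{E^*}$, the data set is uniform on $\mathcal F_{E^*}$. The statistic $T_U$ divides $\mathcal G\cap\mathcal F_{E^*}$ into at most $(n+1)^{m^2j}$ cells.

The probability of landing in a cell of size less than $p^{-2-2j}(n+1)^{-m^2j}N(E^*)$ is therefore at most $p^{-2-2j}$. There are at most $(p^2/2)^j$ choices of $U$. So, with probability at least $1-3p^{-2}$, every $U\supseteq E^*$ satisfies

$$|\mathcal G\cap\mathcal F_U|\ge p^{-2-2j}(n+1)^{-m^2j}N(E^*).\tag{6}$$

*Step 2: good data sets display every true edge.* Let $(s,t)\in E^*$. Let $I\subseteq V\setminus\{s,t\}$ contain all other true neighbors of $s$, with $|I|+2\le10d$. Take any law $Q$ on $I\cup\{s,t\}$ under which $X_s\perp X_t\mid X_I$.

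Extend $Q$ to $V$ using the true conditional law of the remaining variables. By the Markov property this conditional law does not involve $x_s$, so the extension is admissible in the definition of $h$. Extending two laws by a common kernel preserves $d_H$. Hence $Q$ is at distance at least $\sqrt h$ from the true marginal.

The empirical conditional mutual information $\hat I$ is the KL divergence from the empirical law to one such $Q$. By the triangle inequality, every good data set has

$$\hat I(X_s;X_t\mid X_I)\ge h/4.\tag{7}$$

*Step 3: missing edges enlarge the fiber.* Fix any $E$, and put $U=E\cup E^*$ and $j=|E\setminus E^*|$. Call a vertex *heavy* if it meets more than $8d$ edges of $E\setminus E^*$. At most $j/4$ true edges meet a heavy vertex. Let $k$ be the number of edges of $E^*\setminus E$ with no heavy endpoint, so that $|E^*\setminus E|\le k+j/4$.

Orient each of these $k$ edges as $(s,t)$, and let $I$ be the set of $U$-neighbors of $s$ other than $t$. Then $|I|+2\le10d$. Greedily select at least $k/(10d^2)$ of the edges so that their vertices $s$ are distinct and pairwise nonadjacent in $U$.

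Start from any data set. For each selected edge independently, permute the entries of column $s$ uniformly among the samples that share a value of $x_I$. The columns in $I\cup\{t\}$ are not changed. Since $I$ contains every $E$-neighbor of $s$, this operation preserves $T_E$, and it preserves the uniform measure on $\mathcal F_E$.

The new column is uniform on a conditional type class of size at least $(n+1)^{-L}e^{n\hat H(X_s\mid X_I)}$, where $\hat H$ denotes empirical entropy. There are at most $(n+1)^L$ joint types with $(X_I,X_t)$, and each accounts for at most $e^{n\hat H(X_s\mid X_I,X_t)}$ columns. So (7) holds after the permutation with probability at most

$$(n+1)^{2L}e^{-nh/4}\le e^{-nh/8}.$$

These events are independent over the selected edges. Therefore

$$|\mathcal G\cap\mathcal F_E|\le e^{-nhk/(80d^2)}N(E).\tag{8}$$

*Step 4: comparison.* We have $\mathcal F_U\subseteq\mathcal F_E$. Combine (6) and (8), and use $2\ell\le n\omega\le nh/(160d^2)$:

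$$\begin{aligned}\log\frac{N(E)}{N(E^*)}+n\omega(|E|-|E^*|)&\ge k\Big(\frac{nh}{80d^2}-n\omega\Big)+j\Big(\frac{3n\omega}4-\ell\Big)+2(j-1)\log p\\&\ge2k\ell+j\ell/2+2(j-1)\log p.\end{aligned}$$

If $E\ne E^*$, then $j\ge1$ or $k\ge1$. In either case the last expression is positive. ∎

### 8.2. Proofs of Theorem 2 and Proposition 1

On $\Theta_p(d,\alpha,\beta)$, the quantity $h$ is bounded below. Indeed, given the other spins, the pair on a true edge has probabilities bounded below and a log odds ratio of magnitude at least $4\alpha$. By compactness, its Hellinger affinity with every product law is at most $1-c$. Averaging over the other spins with Cauchy–Schwarz gives $h\ge2c$.

Fix a constant $\omega\le\kappa\alpha^2/16$ that is at most half the upper limit in Theorem 1, uniformly over the class.

We first record a comparison for the exact entropy. Let $\theta$ have support $E^*$, with nonzero magnitudes in $[\alpha/2,\beta+1]$. Suppose that $w=\hat\phi-\mu(\theta)$ satisfies $\|w\|_\infty\le\min(\kappa\alpha/4,\sqrt{2\kappa\omega})$. Then every $E$ of degree at most $d$ satisfies

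$$H(E)+\omega|E|\ge F_0(\theta)+\omega|E^*|+\frac\omega2|E\triangle E^*|-\frac{\|w_{E^*}\|^2}{4\kappa}.\tag{9}$$

To see this, let $\theta+\Delta$ be supported in $E$. By Lemma 3(a),

$$F_0(\theta+\Delta)-F_0(\theta)\ge\sum_{f\in E\cup E^*}\big[\kappa\min(\Delta_f^2,|\Delta_f|)-w_f\Delta_f\big].$$

Each term is at least $-w_f^2/(4\kappa)\ge-\omega/2$. On $E^*\setminus E$ we have $|\Delta_f|\ge\alpha/2$, so those terms are at least $\kappa\alpha^2/8\ge2\omega$. This proves (9).

Let $W=\hat\phi-\mu(\theta^*)$. For $n\ge C\log p$, Hoeffding's inequality shows that (9) applies with $\theta=\theta^*$ with probability at least $1-p^{-2}$. Also $\mathbb E\|W_{E^*}\|^2\le|E^*|/n$.

**Theorem 2.** With probability at least $1-\delta/2$, we have $\|W_{E^*}\|^2\le2|E^*|/(\delta n)$. Then $T_{E^*}$ lies in a fixed ball that, by a volume bound, contains at most $(C'\sqrt n)^{|E^*|}$ integer points. Those points of the ball with probability below $(\delta/2)(C'\sqrt n)^{-|E^*|}$ have total probability at most $\delta/2$.

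The observed value of $T_{E^*}$ has probability exactly $N(E^*)e^{-nF_0(\theta^*)}$. Together with Lemma 3(c), this shows that with probability at least $1-\delta$,

$$|S_0(E^*)-F_0(\theta^*)|\le C_2p/n,\qquad\|W_{E^*}\|^2/(4\kappa)\le C_2p/n.$$

Take $C_1=3C_2$. Since $H(E^*)\le F_0(\theta^*)$, we get $S(E^*)\le S_0(E^*)$.

For a candidate $E\ne E^*$, we have $S(E)\ge\min\{S_0(E),H(E)+C_1p/n\}$. After adding $\omega|E|$, both terms exceed $S_0(E^*)+\omega|E^*|$. For the first term this is Theorem 1 with penalty $\omega+\log n/(2n)$. For the second it follows from (9). ∎

**Proposition 1.** Part (a) follows from (9), the bound $H(E^*)\le F_0(\theta^*)$, and Markov's inequality.

For (b), choose $\beta_1>\beta$ with $\varrho=(d-1)\tanh\beta_1<1$. Consider parameters supported in $E^*$ and bounded by $\beta_1$. Weitz (2006) represents each conditional marginal as the root marginal of the tree of self-avoiding walks. The Ising recursion on that tree is $\tanh\beta_1$-Lipschitz along each edge.

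Hence, under any conditioning, flipping $x_s$ changes the law of $x_t$ by at most $C\sum_\gamma(\tanh\beta_1)^{|\gamma|}$, summed over self-avoiding paths between them. Changing and revealing spins one at a time, we obtain for every monomial $\psi$ in at most four spins

$$\sum_{f\in E^*:\ \operatorname{dist}(f,\psi)\ge r}|\operatorname{Cov}(\psi,\phi_f)|\le C\varrho^r.$$

In particular, $\mathbb E_\theta\psi$ is Lipschitz in $\|\theta\|_\infty$. The Hessians of $A$ on $E^*$ at $\theta$ and $\theta^*$ thus differ in operator norm by at most $C(d^r\|\theta-\theta^*\|_\infty+\varrho^r)$. Optimizing $r$ gives the bound $C\|\theta-\theta^*\|_\infty^{c}$.

Let $\Sigma\succeq\kappa I$ be the Hessian at $\theta^*$, and put $\Delta=\Sigma^{-1}W_{E^*}$. Each coordinate of $\Delta$ is an average of $n$ independent centered variables with variance at most $1/\kappa$ and magnitude $O(\sqrt p)$. For $n\ge p^{3/4}$, Bernstein's and Markov's inequalities give, with probability tending to one,

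$$\|\Delta\|_\infty\le p^{-1/5},\qquad\|\Delta\|\le\sqrt{p\log p/n}.$$

Consequently $\|\hat\phi_{E^*}-\mu_{E^*}(\theta^*+\Delta)\|\le Cp^{-c/5}\sqrt{p\log p/n}$, which tends to zero for $\delta_0=\min(1/4,c/5)$.

By Lemma 3(b), some $\theta$ supported in $E^*$ matches $\hat\phi_{E^*}$ exactly and has $\|\theta-\theta^*\|_\infty\to0$. By the Lipschitz bound, $\|\hat\phi-\mu(\theta)\|_\infty\to0$ in probability. Apply (9) with this $\theta$, for which $w_{E^*}=0$. ∎

## 9. Proof of the Lower Bound

Constants in $O(\cdot)$ depend only on $d$ and $\beta$. We take $a$ to be a small constant, assume $\eta\le a^6$, and set $\alpha=a$.

### 9.1. Calibrating a unit

By Lemma 2, the true sensors do not affect the law of the other spins. Under $\theta^0$, both diagonals of the four-cycle have correlation

$$\rho_0=\frac{2(3\tau/4)^2}{1+(3\tau/4)^4}\in[1.1\tau^2,\,0.58\tau].$$

Put $\xi_i=y_izz'y_i'$. Its mean is $\bar\xi_i=\tau^2C_{y_0y_i}^2$, and $\rho_i:=\mathbb E_{\theta^0}y_iy_i'=\rho_0\bar\xi_i$.

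Consider the four-cycle alone, with extra couplings $K$ on $(z,z')$ and $a'$ on $e$. Adjust the four side couplings so that the side moments equal a given vector $r$. Let $\Phi(r,K,a')$ be the resulting mean of $oo'$. This function is smooth near the point that corresponds to $\theta^0$.

At that point, $\chi_1:=\partial_{a'}\Phi$ is the residual variance of $oo'$ after linear regression on the sides, so $\chi_1>0$. For the same reason, $\mathbb E\,zz'$ has positive derivative in $K$.

When $a'=0$ and all side moments equal $r_0$, the conditional mean of $o$, and of $o'$, given $z,z'$ is a multiple of $z+z'$. This gives $\Phi=2r_0^2/(1+\mathbb E\,zz')$. Hence $\chi_2:=-\partial_K\Phi>0$.

Each number $\bar\xi_i\zeta(\rho_i)$ lies between $c\eta C_{y_0y_i}^4$ and $C\eta$. By Lemma 1, we can choose $\nu=\Theta(a/\eta)$, and then $k\le\nu$, so that

$$b:=\sum_{i=1}^k\bar\xi_i\zeta(\rho_i)=\chi_1a/\chi_2+O(\eta).\tag{10}$$

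### 9.2. Fitting a unit without its diagonal

Draw the data from $\theta^{a'}$, where $a'\in\{0,a\}$. We claim that, with probability at least $0.95$, the minimizer $\tilde\theta$ of $F_\lambda$ on $E_0$ satisfies

$$\|\tilde\theta-\theta^0\|=O(\sqrt a),\qquad G:=\hat\phi_e-\mu_e(\tilde\theta)=\chi_1(a'-a)+O(a^{3/2}).\tag{11}$$

Put $w=\hat\phi_{E_0}-\lambda\operatorname{sign}(\theta^0)-\mu_{E_0}(\theta^0)$, and let $w_i$ be its restriction to sensor $i$. The moments of $\theta^{a'}$ and $\theta^0$ on $E_0$ differ only on the four sides, and there by $O(a)$. Hence $\mathbb E\|w\|^2=O(\nu\eta+a^2)=O(a)$.

Condition on all spins outside the sensor interiors, in all samples. The $w_i$ are then independent, with fourth moments $O(\eta^2)$. They have mean $-\lambda\sigma$ and covariance $\Sigma_{\hat\rho_i}/n$, where $\hat\rho_i$ is the sample mean of $y_iy_i'$. Since $\mathbb E|\hat\rho_i-\rho_i|=O(a)$, it follows that

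$$\mathbb E\Big|\sum_i\bar\xi_iq_{\rho_i}(w_i)+b\Big|=O(\sqrt k\,\eta+k\eta a)=O(a^2).$$

By Markov's inequality, the following hold together with probability at least $0.95$:

- $\|w\|^2=O(a)$;
- $\sum_i\bar\xi_iq_{\rho_i}(w_i)=-b+O(a^2)$;
- the sampling errors on $e$ and on the four sides are $O(a^2)$.

Work on this event. Lemma 3(b) gives $\tilde\theta$ within $O(\sqrt a)$ of $\theta^0$, with $\mu_{E_0}(\tilde\theta)=\mu_{E_0}(\theta^0)+w$. It has the same signs as $\theta^0$, so it minimizes $F_\lambda$ on $E_0$.

By Pinsker's inequality, the mean of every $\pm1$ function changes by $O(\sqrt a)$ from $\theta^0$ to $\tilde\theta$. Apply this to $y_iy_i'$ and use Lemma 2(a). The effective couplings of the fitted sensors satisfy

$$J_i=q_{\rho_i}(w_i)+O(\sqrt a\,\|w_i\|^2),\qquad\sum_i|J_i|=O(a).$$

Let $\mathbb E'$ denote expectation in the fitted model with the sensors deleted. In that model the four-cycle is independent of $(\xi_i)$. Restoring the sensors multiplies the density by a factor proportional to $\exp(zz'\sum_iJ_i\xi_i)$. In particular, $\mathbb E'\xi_i=\bar\xi_i+O(\sqrt a)$.

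The effect of the sensors on the four-cycle is therefore exactly a coupling on $(z,z')$, equal to

$$K=\frac12\log\frac{\mathbb E'e^{\sum_iJ_i\xi_i}}{\mathbb E'e^{-\sum_iJ_i\xi_i}}=\sum_iJ_i\,\mathbb E'\xi_i+O(a^2)=-b+O(a^{3/2}).$$

Let $r$ be the vector of true side moments. The fitted side moments are $r+O(a^2)$. Thus

$$G=\Phi(r,0,a')-\Phi(r,K,0)+O(a^2)=\chi_1a'+\chi_2K+O(a^2),$$

and (10) gives (11).

### 9.3. Moving the diagonal

Suppose that (11) holds. If $a'=0$, add the coupling $G$ on $e$ to $\tilde\theta$. Since $\partial_e^2A\le1$, this lowers $F_\lambda$ by at least $G^2/2-\lambda|G|\ge\chi_1^2a^2/3$.

If $a'=a$, then on $E_0\cup\{e\}$ the function $F_\lambda$ has a subgradient at $\tilde\theta$ that equals $-G$ on $e$ and zero elsewhere. By Lemma 3(a), no vector supported in $E_0\cup\{e\}$ improves on $\tilde\theta$ by more than $G^2/(4\kappa)=O(a^3)$.

So, in a pair of units with one of each type, moving the diagonal to the wrong unit and refitting lowers $F_\lambda$ by at least $\chi_1^2a^2/4$. This holds from any starting parameters on the true graph. The new couplings are bounded by $\beta$, and the new graph is isomorphic to the old one.

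A unit has at most $16\nu$ vertices. Let $\theta^*$ consist of $M=\lfloor p/(32\nu)\rfloor=\Omega(\eta p)$ disjoint pairs of units, together with isolated vertices. The pairs are independent, and each satisfies (11) in both units with probability at least $0.9$. At least $M/2$ pairs do so with probability $1-e^{-\Omega(M)}$.

If $|E\triangle E^*|<M/8$, then at least $M/4$ of these pairs meet no edge of $E\triangle E^*$. Their units are connected components of $E$, and $F_\lambda$ is additive over components. Moving the diagonal in all of these pairs proves (a).

For (b), part (a) gives $S(E')\le S(E)-c\eta p$, while $\pi(E')=\pi(E)$. So no graph $E$ with $|E\triangle E^*|<c\eta p$ solves (3).

### 9.4. The closed-form estimator

It remains to separate the absolute correlations of edges from those of non-edges. Recall that $\tau\le0.51$.

*Edges.* Outside the diamonds, every edge other than $e$ has absolute correlation at least $3\tau/4$. A diamond edge of absolute weight $x$ has absolute correlation

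$$\frac{x-(0.81\tau^2)^2/x}{1-(0.81\tau^2)^2}\in[x(1-\tau^2),\,x].$$

So every edge other than $e$ has absolute correlation at least $0.59\tau$.

*Non-edges outside the sensors.* By Lemma 1 and factorization at cut vertices, all distinct pairs have correlation at most $1.04\tau$. All nonadjacent pairs, except the two diagonals, have correlation at most $1.04\tau^2$.

*Non-edges meeting a sensor.* Let $x$ be an interior vertex of a sensor, and let $y$ be the endpoint on its side. The far diamond transmits nothing. So the conditional mean of $x$, given the spins outside that interior, is $c_xy$. Here $|c_x|=\tau$ if $x$ is adjacent to $y$, and $|c_x|\le\tau^2$ otherwise. Every non-edge that leaves the interior therefore has absolute correlation at most $1.04\tau^2$.

The law of a sensor is its isolated law times $1+\rho yy'$, where $0\le\rho\le\tau^2(1.04\tau)^2<0.08$. For nonadjacent interior vertices $x,x'$, the isolated law has $|\mathbb E\,xx'|\le\tau^2$ and $|\mathbb E\,xx'yy'|\le\tau^2$. Their absolute correlation is thus at most $1.08\tau^2<\rho_0$.

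*Diagonals.* Under $\theta^0$, both have correlation $\rho_0$. Under $\theta^a$,

$$\mathbb E\,oo'=\rho_0+a(1-\rho_0^2)+O(a^2),\qquad\mathbb E\,zz'=\rho_0+a\operatorname{Cov}_{\theta^0}(oo',zz')+O(a^2).$$

The covariance is strictly less than $1-\rho_0^2$, because the two variables have that same variance and are not perfectly correlated.

Different components are uncorrelated. Every edge therefore exceeds every non-edge in absolute correlation by $\Omega(a)$, at a level that depends only on $\tau$ and $a$. Hoeffding's inequality and a union bound over vertices and pairs prove (c). ∎
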